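# Central Matching Pursuit LASSO: A Log-Determinant Law for Atom Selection Over Big Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching pursuit methods reach a big dictionary through one expensive operation, the search for the atom most correlated with a given vector. We show that the number of searches needed for the LASSO is governed by $\Gamma(\varepsilon)=\max_\mu\log\det(I+\varepsilon^{-2}\sum_j\mu_ja_ja_j^\top)$, where $\mu$ ranges over distributions on the atoms. For any atoms of norm at most one and any $\ell_1$ budget $B$, a deterministic algorithm attains objective error $2\varepsilon^2B^2$ after $O(\Gamma(\varepsilon)+\log(2/\varepsilon))$ searches. Its output has $O(d(\varepsilon)+1)$ atoms, where $d\le\Gamma$ is an effective dimension. No restricted isometry or incoherence condition is used. We also prove converses for every dictionary, in the worst case over dictionaries inside its absolutely convex hull. The sparsity is optimal up to constants. The number of searches is optimal up to a $\log\log$ factor and an additive logarithm, even among randomized methods that access atoms only by such searches. As a consequence, the metric entropy rate of orthogonal matching pursuit can be attained with $\ell_1$-bounded coefficients, which answers a question of Siegel and Xu.**

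***Index Terms*—LASSO, matching pursuit, coherent dictionary, cutting planes, metric entropy, oracle complexity.**

## I. Introduction

Many sparse representation tasks use dictionaries that are very large and highly coherent, such as all shifts of a pulse or all neurons of a given type. Given a signal $b\in\mathbb R^n$ and a dictionary $A=[a_1,\dots,a_m]$ with $\|a_j\|\le1$, we consider

$$\min_{\|x\|_1\le B}\ \lambda\|x\|_1+\tfrac12\|b-Ax\|^2,\qquad\lambda\ge0. \tag{1}$$

This is the usual penalized LASSO when $B$ bounds the norm of one of its solutions. It is the constrained LASSO when $\lambda=0$.

The Matching Pursuit LASSO (MPL) of Tan, Tsang and Wang [1] alternates between two steps. A *worst-case analysis* searches the dictionary for the atoms most correlated with the residual. A *master problem* then solves the LASSO on the atoms found so far. On a big dictionary the search dominates the cost. MPL converges on every dictionary, but the linear rate in [1] assumes the restricted isometry property (RIP). We ask how many searches a dictionary requires when nothing of this kind is assumed.

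### A. Existing Greedy Methods

MPL is closely related to the fully corrective Frank–Wolfe method. Methods of this family reach error $\varepsilon^2B^2$ after $O(\varepsilon^{-2})$ searches [2], [3]. This is sharp for orthonormal atoms, but it gains nothing from coherence. Linear rates are known in terms of polytope condition numbers [4], which deteriorate when atoms nearly coincide.

Orthogonal matching pursuit (OMP) does profit from coherence. For $b$ in the absolutely convex hull of the dictionary, its residual decays like the entropy numbers of that hull [5], [6]. However, its coefficients can have arbitrarily large $\ell_1$-norm [5], so it does not solve (1). Siegel and Xu [5] asked whether a greedy algorithm can attain the entropy rate with a uniform $\ell_1$ bound. Entropy has also been used to prove lower bounds for Frank–Wolfe methods [7].

### B. Existing Cutting Plane Methods

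In [1], MPL is derived from a central cutting plane method [8]. Its master problem nevertheless reduces to an ordinary LASSO, so it queries the optimum of the current relaxation rather than an interior point. Methods that query a suitable interior point, such as the center of the largest inscribed ellipsoid [9], need a number of cuts of order $n$ times a logarithm. See [10]–[13] for later developments. To our knowledge, their guarantees are stated in terms of the ambient dimension and the accuracy, and do not adapt to the dictionary.

Our algorithm combines the inscribed ellipsoids of [9] with a Gaussian relative entropy. An objective and cone constraint of the same form are used, one example at a time, in confidence-weighted learning [14]. Regularized log-determinants also appear in the potentials of [10], [12] and in the mistake bound of [15].

### C. Our Contributions

- We propose Central MPL (CMPL). For atoms of norm at most one, it solves (1) to error $2\varepsilon^2B^2$ with $O(\Gamma(\varepsilon)+\log(2/\varepsilon))$ searches and $O(d(\varepsilon)+1)$ output atoms. It needs no knowledge of $\Gamma$ or $d$, and the bounds do not involve $b$ or $\lambda$. The result holds for every convex loss with 1-Lipschitz gradient (Theorem 1).
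- For every dictionary, we prove nearly matching lower bounds in the worst case over dictionaries inside its hull (Theorems 2 and 3).
- CMPL attains the entropy rate without exceeding the $\ell_1$ budget, whether or not $b$ lies in the hull (Corollary 1).

Section II sets up the problem, Section III describes CMPL, and Section IV states its guarantees. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

## II. A Central Formulation for the LASSO

### A. Notation and Preliminaries

Logarithms are natural. For $H\succ0$, write $\|u\|_H=(u^\top Hu)^{1/2}$. Let $K=\operatorname{conv}\{\pm a_j\}$. Its entropy number $e_t$ is the infimum of the radii $r$ for which $2^t$ balls of radius $r$ cover $K$. Put $h(z)=z/(1+z)$, applied to symmetric matrices through their eigenvalues.

*Definition 1:* For a probability vector $\mu$, let $M_\mu=\sum_j\mu_ja_ja_j^\top$. For $r>0$, set

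$$\Gamma(r)=\max_\mu\log\det(I+M_\mu/r^2),\qquad d(r)=\max_\mu\operatorname{tr}h(M_\mu/r^2).$$

These are versions of the information gain [16] and the effective dimension [17] from kernel learning.

*Lemma 1:* Every nonzero dictionary has the following properties.

1. $d(r)\le\Gamma(r)$, and $d(r/t)\le t^2d(r)$ for $t\ge1$. If all $\|a_j\|\le1$, then $\Gamma(r)\le n\log(1+\frac1{nr^2})\le r^{-2}$.
2. A dictionary whose atoms lie in $K$ has no larger $d$ or $\Gamma$.
3. $\frac1{12}\sum_{l\ge0}d(2^{l/2}r)\le\Gamma(r)\le6\sum_{l\ge0}d(16^lr)$.
4. $\Gamma(2e_t)\le(2t+1)\log2$.

Appendix A contains the proof.

### B. A Reformulation With an Inscribed Ellipsoid

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with 1-Lipschitz gradient, and let $c\in\mathbb R^m$ and $B>0$. We study

$$f^*=\min_{x\in X}f(x),\qquad f(x)=\varphi(Ax)+c^\top x,\qquad X=\{x\ge0:\mathbf 1^\top x\le B\}. \tag{2}$$

Problem (1) corresponds to the dictionary $[A,-A]$, with $c=\lambda\mathbf 1$ and $\varphi=\frac12\|b-\cdot\|^2$. Adding the negated atoms changes neither $d$ nor $\Gamma$.

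Let $\bar a_j=(a_j,-1)\in\mathbb R^{n+1}$, and let $\varphi^*$ be the convex conjugate of $\varphi$, which is 1-strongly convex. For $y=(\alpha,\theta)$, define $E(y)=\varphi^*(-\alpha)+B\theta$ if $\theta\ge0$, and $E(y)=+\infty$ otherwise. For $x\ge0$, conjugacy gives

$$\inf_y\Big[E(y)+\sum_jx_j(\bar a_j^\top y-c_j)\Big]=\begin{cases}-f(x),&x\in X,\\-\infty,&\text{otherwise.}\end{cases} \tag{3}$$

Increasing $\theta$ makes all the constraints $\bar a_j^\top y\le c_j$ strict. Strong duality therefore gives

$$-f^*=\min\{E(y):\bar a_j^\top y\le c_j\ \text{for all }j\}. \tag{4}$$

An MPL-type method keeps only the constraints in a working set $\mathcal I$. We require in addition that an ellipsoid around $y$ satisfy them, and we charge for its deviation from a ball of radius $\tau$. Let

$$R(H)=\tfrac12\big(\operatorname{tr}H-\log\det H-n-1\big)\ge0.$$

Our master problem is

$$V(\mathcal I,\tau)=\min_{y,\ H\succ0}\Big\{\frac{E(y)}{\tau^2}+R(H):\ \bar a_i^\top y+\tau\|\bar a_i\|_H\le c_i,\ i\in\mathcal I\Big\}. \tag{5}$$

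It is convex in $(y,H^{1/2})$. Directions in which $H$ equals the identity cost nothing, and this removes the ambient dimension from the analysis.

## III. Central Matching Pursuit for the LASSO

### A. CMPL in Primal

Let $X_{\mathcal I}$ consist of the points of $X$ supported in $\mathcal I$. For $v\ge0$, define

$$g(v)=\min_{H\succ0}\Big[R(H)+\sum_iv_i\|\bar a_i\|_H\Big].$$

This function is nonnegative and nondecreasing. Its minimizer $H_v$ satisfies the stationarity condition

$$H_v^{-1}=I+\sum_i\frac{v_i}{\|\bar a_i\|_{H_v}}\,\bar a_i\bar a_i^\top. \tag{6}$$

*Proposition 1:* We have

$$V(\mathcal I,\tau)=\max_{x\in X_{\mathcal I}}\big[g(x/\tau)-f(x)/\tau^2\big]. \tag{7}$$

At exact solutions of (5) and (7), $\alpha=-\nabla\varphi(Ax)$. Moreover, $x$ solves (2) on $\mathcal I$ with each cost $c_i$ lowered by $\tau\|\bar a_i\|_H$.

See Appendix B for the proof. For the LASSO, the master problem is thus a LASSO with discounted penalties, and $\alpha$ is its residual $b-Ax$.

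Exact solutions are not needed. Fix $\eta=1/100$. We call $(y,H,x)$ *admissible* if $(y,H)$ is feasible in (5), $x\in X_{\mathcal I}$, and

$$\frac{E(y)+f(x)}{\tau^2}+R(H)-g(x/\tau)\le\eta. \tag{8}$$

Both objective values are then within $\eta$ of $V(\mathcal I,\tau)$.

### B. Worst-Case Analysis

A *search at $\alpha$* returns an atom maximizing $a_j^\top\alpha-c_j$, together with its cost. For the LASSO, this means maximizing $|a_j^\top\alpha|$.

**Algorithm 1** CMPL with accuracy $\varepsilon\in(0,1]$.

1. Search at $-\nabla\varphi(0)$ to obtain $j_0$. Set $\mathcal I=\{j_0\}$ and $\tau=B$.
2. Compute an admissible triple $(y,H,x)$, where $y=(\alpha,\theta)$.
3. Search at $\alpha$ to obtain $j$.
4. *(Cut)* If $\bar a_j^\top y>c_j$, add $j$ to $\mathcal I$ and go to Step 2.
5. *(Halving)* If $f(x)+E(y)>\varepsilon^2B^2$, replace $\tau$ by $\tau/2$ and go to Step 2.
6. Prune $x$ by Proposition 2 and return the result.

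### C. Stopping and Pruning

At Step 6, $y$ is feasible in (4). The stopping test therefore certifies that $f(x)-f^*\le\varepsilon^2B^2$. Pruning uses no further searches.

*Proposition 2:* From any $x\in X$ one can compute $x'\in X$, supported within the support of $x$, such that $f(x')\le f(x)+\varepsilon^2B^2$ and $\|x'\|_0\le6d(\varepsilon)+5$.

The proof, in Appendix C, is a deterministic form of the rounding idea in [18]. Preserving the leading eigendirections exactly is also familiar from kernel quadrature [19].

## IV. Performance Analysis

### A. Complexity and Convergence of CMPL

Let $\bar d$ and $\bar\Gamma$ be the quantities of Definition 1 for the atoms $\bar a_j$. Since $\bar a_j\bar a_j^\top\preceq2\operatorname{diag}(a_ja_j^\top,1)$,

$$\bar\Gamma(r)\le2\Gamma(r)+\log(1+2/r^2). \tag{9}$$

We track a potential and the normalized gap of an admissible triple:

$$U(\mathcal I,\tau)=V(\mathcal I,\tau)+f^*/\tau^2,\qquad\Delta=(f(x)+E(y))/\tau^2.$$

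The key fact is that every violated atom raises the potential by a constant, however slight the violation.

*Lemma 2:* Let $\tau\le B$ and let $(y,H,x)$ be admissible. If $\bar a_j^\top y>c_j$, then $U(\mathcal I\cup\{j\},\tau)\ge U(\mathcal I,\tau)+\eta$.

The next lemma bounds the range of the potential and its loss at a halving.

*Lemma 3:* For every $r>0$ and every admissible triple, the following hold.

1. $U(\{j_0\},B)\ge-\frac12$, and $U(\mathcal I,\tau)\le\frac12\bar\Gamma(r)+\frac{Br}\tau\sqrt{\bar d(r)}$.
2. $\Delta\le\frac{B^2r^2}{2\tau^2}+2\bar d(r)+2\eta$.
3. If $y$ is feasible in (4), then $U(\mathcal I,\tau/2)\ge U(\mathcal I,\tau)-\eta-3\Delta$.

*Theorem 1:* Let $\|a_j\|\le1$, let $\varphi$ be convex with 1-Lipschitz gradient, and let $0<\varepsilon\le1$. Algorithm 1 stops after at most

$$10^4\,\bar\Gamma(\varepsilon)=O\big(\Gamma(\varepsilon)+\log(2/\varepsilon)\big)$$

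searches. Its output $x\in X$ satisfies

$$f(x)-f^*\le2\varepsilon^2B^2,\qquad\|x\|_0\le6d(\varepsilon)+5.$$

Appendices D–F prove these three statements. By Lemma 1, the bound is simultaneously $O(\varepsilon^{-2})$ and $O(n\log(2/\varepsilon))$, and it can be far smaller than both. The constant has not been optimized.

*Remark 1:* For problem (1), the master problem can be solved in $\operatorname{span}\{b,a_i:i\in\mathcal I\}\times\mathbb R$. By (6), extending $H$ by the identity preserves admissibility in any larger space. Given the inner products of these vectors, (5) is a convex program with $O(|\mathcal I|^2)$ variables.

*Remark 2:* For problem (1), Theorem 1 also holds for a compact dictionary in a Hilbert space. Here $d$ and $\Gamma$ are suprema over finitely supported $\mu$, and $f^*$ is the infimum over finite combinations. Indeed, by Remark 1, any finite initial part of a run is a run on the finite dictionary of the atoms returned during that part. This bounds its length. The stopping certificate is valid for the whole dictionary by (3).

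### B. Sparse Approximation Guarantees

*Corollary 1:* Suppose that $\max_j\|a_j\|=1$, and let $t\ge1$. After $O(t)$ searches, CMPL with $\varepsilon=\min\{1,2e_t\}$ returns an $O(t)$-sparse $x\in X$ with

$$f(x)-f^*\le8B^2e_t^2.$$

In particular, for $b$ in the closure of $K$, it finds $x$ with $\|x\|_1\le1$ and $\|b-Ax\|\le4e_t$.

*Proof:* The set $K$ contains a segment of length 2, so $e_t\ge2^{-t}$. Lemma 1 then gives $\Gamma(\varepsilon)+\log(2/\varepsilon)=O(t)$, and Theorem 1 applies. For the last claim, take $\lambda=0$ and $B=1$. ∎

With exact master solutions, CMPL always selects the atom most correlated with the current residual, and every iterate obeys the $\ell_1$ budget. The parameter $\varepsilon$ affects only stopping and pruning. Together with Remark 2, Corollary 1 therefore answers the question in [5].

### C. Lower Bounds

Fix any dictionary $A$ with $\|a_j\|\le1$, and fix $0<\varepsilon\le1$. Let $\mathcal P(A)$ be the class of problems (1) with $B=1$, $\lambda>0$, $b\in K$, and a finite dictionary contained in $K$. By Lemma 1, the bounds of Theorem 1 for $A$ hold throughout this class. Call $x$ *accurate* if its objective error is at most $2\varepsilon^2$.

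*Theorem 2:* There is a problem in $\mathcal P(A)$, using only atoms of $A$, for which every accurate $x$ has $\|x\|_0\ge d(\varepsilon)/200-1$.

A *search method* knows $A$, $b$ and $\lambda$, but sees the actual dictionary only through searches at points of its choice. Ties are broken by position in the dictionary. The method outputs a combination of returned atoms. It may use randomness and unlimited computation. Let $Q(\varepsilon)$ be the least number of searches with which such a method is accurate with probability at least $1/2$ on every problem in $\mathcal P(A)$.

*Theorem 3:* For every integer $L\ge1$,

$$Q(\varepsilon)\ge\frac L{16}\big(d(16^{L+1}\varepsilon)-12\big). \tag{10}$$

Consequently, for absolute constants $C_1,C_2>0$,

$$\frac{C_1\Gamma(\varepsilon)-C_2\log(2/\varepsilon)}{\log\log(16/\varepsilon)}\ \le\ Q(\varepsilon)\ \le\ C_2\big(\Gamma(\varepsilon)+\log(2/\varepsilon)\big). \tag{11}$$

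Appendix G proves both theorems. The proofs also apply to compact dictionaries in a Hilbert space. They combine restricted invertibility [20] with nested intervals in the manner of [21] and a bit-guessing argument in the spirit of [22].

For the two most common growth laws, (10) and Lemma 1 remove the $\log\log$ factor. Let $p>0$. If $d(r)\asymp r^{-p}$ as $r\to0$, taking $L=1$ gives $Q(\varepsilon)\asymp\Gamma(\varepsilon)\asymp\varepsilon^{-p}$. If $d(r)\asymp\log^p(1/r)$, taking $16^L\approx\varepsilon^{-1/2}$ gives $Q(\varepsilon)\asymp\Gamma(\varepsilon)\asymp\log^{p+1}(1/\varepsilon)$.

## V. Case Studies

### A. Gaussian Deconvolution

Suppose that all atoms lie within distance $w$ of an $s$-dimensional subspace. The eigenvalues of $M_\mu$ after the largest $s$ then sum to at most $w^2$, so

$$\Gamma(\varepsilon)\le s\log(1+\varepsilon^{-2})+w^2/\varepsilon^2.$$

Consider normalized Gaussian pulses with $\langle a_u,a_{u'}\rangle=e^{-\|u-u'\|^2/2}$, where $u\in\mathbb R^p$ and $\|u\|\le u_0$. These atoms are isometric to the sequences $(e^{-\|u\|^2/2}u^\beta/\sqrt{\beta!})_\beta$, indexed by multi-indices. Keeping the terms with $|\beta|<k$ gives $s\le k^p$ and $w^2\le u_0^{2k}/k!$. For fixed $p$ and $u_0$, CMPL therefore needs $O(\log^{p+1}(2/\varepsilon))$ searches. This holds for every $b$ and $\lambda$, with no separation assumption on the spikes.

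### B. Shallow Neural Networks

For the $\mathrm{ReLU}^k$ dictionary in $L^2$ of the unit ball of $\mathbb R^p$, $p\ge2$, it is known that $e_t=O(t^{-1/2-(2k+1)/(2p)})$ [23]. After rescaling the dictionary, Corollary 1 solves (1) to error $O(B^2t^{-1-(2k+1)/p})$ with $O(t)$ searches. The general Frank–Wolfe guarantee is $O(B^2/t)$.

## VI. Conclusion

Centering the master problem of MPL gives a pursuit that adapts to the geometry of any bounded dictionary. In the worst case over the dictionary's hull, its sparsity is optimal up to constants, and its number of searches is nearly optimal in the sense of (11). Our results count searches and atoms, not arithmetic operations. The master problem is heavier than that of MPL, and we have not tested its practical speed. Theorem 3 does not cover methods that use the whole vector $A^\top\alpha$. Whether the $\log\log$ gap in (11) is real remains open.

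## Appendix A: Proof of Lemma 1

Part 1 follows from $h(z)\le\log(1+z)$, from $h(t^2z)\le t^2h(z)$, and from Jensen's inequality with $\operatorname{tr}M_\mu\le1$.

For part 2, note that $(Az)(Az)^\top\preceq\sum_j|z_j|a_ja_j^\top$ whenever $\|z\|_1\le1$. Both $\operatorname{tr}h(\cdot)$ and $\log\det(I+\cdot)$ are monotone in the semidefinite order.

For part 3, let $q=2^{-1/2}$, let $\mu_l$ attain $d(2^{l/2}r)$, and set $\mu=(1-q)\sum_lq^l\mu_l$. Then $q^lM_\mu/r^2\succeq(1-q)M_{\mu_l}/(2^lr^2)$. By monotonicity and concavity of $h$,

$$\operatorname{tr}h(q^lM_\mu/r^2)\ge(1-q)\,d(2^{l/2}r).$$

Also, $\log(1+z)-\log(1+qz)\ge(1-q)h(z)$. Telescoping for each eigenvalue gives $\Gamma(r)\ge(1-q)^2\sum_ld(2^{l/2}r)$, and $(1-q)^2>1/12$. The upper bound follows by telescoping $\log(1+z)-\log(1+z/256)\le6h(z)$.

For part 4, let $r>e_t$. Take $k$ atoms with Gram matrix $G_k$. Their absolutely convex hull has $k$-dimensional volume $2^k\sqrt{\det G_k}/k!$. As in [5], [6], this is at most $2^tr^k\omega_k$, where $\omega_k$ is the volume of the unit ball in $\mathbb R^k$. We also have $k!\,\omega_k^2\le(2\pi)^k$. Draw the atoms independently from $\mu$. The Cauchy–Binet formula yields

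$$\det\Big(I+\frac{M_\mu}{4r^2}\Big)=\sum_{k\ge0}\frac{\mathbb E\det G_k}{k!\,(2r)^{2k}}\le4^t\sum_{k\ge0}\frac{k!\,\omega_k^2}{16^k}\le4^t\sum_{k\ge0}\Big(\frac\pi8\Big)^k\le2\cdot4^t.$$

Now let $r\downarrow e_t$. ∎

## Appendix B: Proof of Proposition 1

The objective of (5) is closed, convex and coercive in $(y,H^{1/2})$. Increasing $\theta$ gives a strictly feasible point, so the Lagrangian has a saddle point. With multipliers $x_i/\tau^2$, the Lagrangian is

$$\frac1{\tau^2}\Big[E(y)+\sum_{i\in\mathcal I}x_i(\bar a_i^\top y-c_i)\Big]+\Big[R(H)+\sum_{i\in\mathcal I}\frac{x_i}\tau\|\bar a_i\|_H\Big].$$

Minimizing the two brackets separately and using (3) gives (7). The first minimum is attained only when $\alpha=-\nabla\varphi(Ax)$. Finally, $y$ is dual feasible on $\mathcal I$ for the lowered costs. Complementary slackness makes the duality gap of $(x,y)$ for those costs zero. ∎

## Appendix C: Proof of Proposition 2

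Let $M=\sum_i(x_i/B)a_ia_i^\top$ and $\delta=\operatorname{tr}h(M/\varepsilon^2)\le d(\varepsilon)$. Let $P$ project onto the eigenvectors of $M$ with eigenvalue above $\varepsilon^2$. Write $p$ for its rank and put $w_i=(I-P)a_i$. Since $h(z)\ge\frac12\min\{1,z\}$,

$$p\le2\delta,\qquad\sum_i(x_i/B)\|w_i\|^2\le2\delta\varepsilon^2.$$

Set $t=2\delta+1$ and $z^0=tx/B$. Starting at $z^0$, we move $z$ inside the box $\prod_i[\lfloor z_i^0\rfloor,\lceil z_i^0\rceil]$ without increasing

$$\Phi(z)=\Big\|\sum_i(z_i-z_i^0)w_i\Big\|^2+2\sum_i(z_i-\lfloor z_i^0\rfloor)(\lceil z_i^0\rceil-z_i)\|w_i\|^2.$$

Initially $\Phi\le2\sum_iz_i^0\|w_i\|^2\le4t\delta\varepsilon^2$.

Suppose that $z$ has $F>2(p+2)$ noninteger coordinates. The Gram matrix of the corresponding nonzero $w_i$, after normalization, has trace at most $F$. Hence at most $F/2$ of its eigenvalues exceed 2. Among directions $u$ supported on these coordinates, there is thus a subspace of dimension at least $F/2$ on which

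$$\Big\|\sum_iu_iw_i\Big\|^2\le2\sum_iu_i^2\|w_i\|^2.$$

This subspace contains some $u\ne0$ with $PAu=0$, $\mathbf 1^\top u=0$ and $\nabla f(x)^\top u=0$. The function $\Phi$ is concave along $u$. We can therefore move to an endpoint of the feasible segment without increasing $\Phi$, and one more coordinate becomes an integer.

When this process ends, $z$ has at most $t+2(p+2)\le6\delta+5$ nonzero entries. Put $x'=Bz/t\in X$. Since $\nabla f(x)^\top(x'-x)=0$ and $PA(x'-x)=0$,

$$f(x')-f(x)\le\tfrac12\|A(x'-x)\|^2\le\frac{B^2\Phi(z)}{2t^2}\le\varepsilon^2B^2.\qquad∎$$

## Appendix D: Proof of Lemma 2

Write $V=V(\mathcal I,\tau)$ and suppose that the claim fails. Then some $(y',H')$, with $y'=(\alpha',\theta')$, is feasible for $\mathcal I\cup\{j\}$ and has objective at most $V+\eta$. The pair $(y,H)$ also has objective at most $V+\eta$. We combine the two into a pair that is feasible for $\mathcal I$ and has objective below $V$.

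By simultaneous diagonalization, $H=TT^\top$ and $H'=T'T'^\top$, where $T'=T\Lambda$ and $\Lambda$ is positive diagonal. Put

$$\hat y=\frac{y+y'}2,\qquad p=(p_\alpha,p_\theta)=\frac{y-y'}{2\tau}.$$

Strong convexity of $\varphi^*$ gives

$$\frac{E(\hat y)}{\tau^2}\le\frac{E(y)+E(y')}{2\tau^2}-\frac12\|p_\alpha\|^2. \tag{12}$$

*Step 1: the two shapes are close.* Let $\hat T=(T+T')/2$. By the triangle inequality, $(\hat y,\hat T\hat T^\top)$ is feasible for $\mathcal I$, so its objective is at least $V$. Use (12) and the identity $R(TT^\top)=\frac12\|T\|_F^2-\log|\det T|-\frac{n+1}2$ to obtain

$$\frac12\|p_\alpha\|^2+\frac18\|T-T'\|_F^2+\sum_k\log\frac{1+\Lambda_{kk}}{2\sqrt{\Lambda_{kk}}}\le\eta. \tag{13}$$

Every term is nonnegative. Since $\log\frac3{2\sqrt2}>\eta$, it follows that $\Lambda\succeq\frac12I$.

*Step 2: $p_\theta$ is small.* The least value of $\theta$ that is feasible for $\mathcal I$, given $(\alpha,T)$, is

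$$\vartheta(\alpha,T)=\max\Big\{0,\ \max_{i\in\mathcal I}\big(a_i^\top\alpha+\tau\|T^\top\bar a_i\|-c_i\big)\Big\}.$$

Near-optimality implies $0\le\theta-\vartheta(\alpha,T)\le\eta\tau^2/B\le\eta\tau$. The same holds for the primed variables. Since $\|a_i\|\le1$ and $\|\bar a_i\|\le\sqrt2$, the Cauchy–Schwarz inequality and (13) give

$$2|p_\theta|\le2\|p_\alpha\|+\sqrt2\,\|T-T'\|_F+\eta\le\sqrt{24\eta}+\eta<\tfrac12.$$

*Step 3: a longer ellipsoid fits.* Let $G=TT'^\top=T\Lambda T^\top\succ0$. For $i\in\mathcal I$, put $\sigma_i=(c_i-\bar a_i^\top\hat y)/\tau$. Feasibility of the two pairs says that

$$\|T^\top\bar a_i\|\le\sigma_i-\bar a_i^\top p,\qquad\|T'^\top\bar a_i\|\le\sigma_i+\bar a_i^\top p.$$

Thus $\sigma_i\ge0$, and multiplying the two inequalities gives $\bar a_i^\top G\bar a_i\le\sigma_i^2-(\bar a_i^\top p)^2$. So $(\hat y,G+pp^\top)$ is feasible for $\mathcal I$.

We have $\operatorname{tr}G\le\frac12(\operatorname{tr}H+\operatorname{tr}H')$ and $\det G=\sqrt{\det H\det H'}$. Hence

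$$R(G+pp^\top)\le\frac{R(H)+R(H')}2+\frac12\|p\|^2-\frac12\log(1+p^\top G^{-1}p).$$

Add (12). The terms in $p_\alpha$ cancel, and the resulting objective is at least $V$. Therefore

$$\tfrac12\log(1+p^\top G^{-1}p)\le\eta+\tfrac12p_\theta^2<0.042. \tag{14}$$

*Step 4: the cut makes $p$ long.* We have $\bar a_j^\top y>c_j\ge\bar a_j^\top y'+\tau\|T'^\top\bar a_j\|$. Thus $2\bar a_j^\top p>\|T'^\top\bar a_j\|$, which forces $\|T'^{-1}p\|>\frac12$. Since $G=T'\Lambda^{-1}T'^\top$ and $\Lambda\succeq\frac12I$, we get $p^\top G^{-1}p\ge\frac18$. But $\frac12\log\frac98>0.058$, contradicting (14). ∎

## Appendix E: Proof of Lemma 3

*Part 1.* Let $\gamma=\max\{0,-a_{j_0}^\top\nabla\varphi(0)-c_{j_0}\}$. Convexity gives $f^*\ge\varphi(0)-B\gamma$. Let $x$ put weight $B$ on $j_0$ if $\gamma>0$, and let $x=0$ otherwise. Smoothness gives $f(x)\le\varphi(0)-B\gamma+B^2/2$. The first claim now follows from (7) and $g\ge0$.

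For the second claim, let $\mu$ attain $\bar\Gamma(r)$, and set $H=(I+r^{-2}\sum_i\mu_i\bar a_i\bar a_i^\top)^{-1}$. Then $R(H)\le\bar\Gamma(r)/2$. As in D-optimal design [24], first-order optimality of $\mu$ gives, for every $j$,

$$\|\bar a_j\|_H^2\le\sum_i\mu_i\|\bar a_i\|_H^2\le r^2\bar d(r).$$

Take a solution of (4) and increase its last coordinate by $\tau r\sqrt{\bar d(r)}$. Together with $H$, this point is feasible in (5) for every $\mathcal I$. Its objective gives the stated bound.

*Part 2.* Put $v=x/\tau$, $w=v/2$, $s_i=\|\bar a_i\|_{H_w}$ and $\delta=\sum_iw_is_i$. By (3) and feasibility, $\sum_iv_i\|\bar a_i\|_H\le\Delta$. Testing $g(v)$ at $H_w$ and $g(w)$ at $H$ gives

$$g(v)\le g(w)+\delta\le R(H)+\Delta/2+\delta.$$

Together with (8), this shows that $\Delta\le2\delta+2\eta$.

It remains to bound $\delta$. Let $\beta=B/(2\tau)\ge\|w\|_1$. The indices with $s_i\le\beta r^2$ contribute at most $\beta^2r^2$. Let $N$ be the sum of $(w_i/s_i)\bar a_i\bar a_i^\top$ over the other indices. Then $N\preceq r^{-2}\sum_i(w_i/\beta)\bar a_i\bar a_i^\top$, and (6) gives $H_w\preceq(I+N)^{-1}$. These indices therefore contribute

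$$\operatorname{tr}(NH_w)\le\operatorname{tr}h(N)\le\bar d(r).$$

Hence $\delta\le\beta^2r^2+\bar d(r)$, as required.

*Part 3.* Feasibility in (4) gives $(f(x)-f^*)/\tau^2\le\Delta$. Use the same $x$ in (7) at $\tau/2$. Since $g(2v)\ge g(v)$,

$$U(\mathcal I,\tau/2)\ge g(v)-\frac{4(f(x)-f^*)}{\tau^2}\ge U(\mathcal I,\tau)-\eta-3\Delta.\qquad∎$$

## Appendix F: Proof of Theorem 1

Write $D=\bar d(\varepsilon)$ and $G=\bar\Gamma(\varepsilon)$. Since $1\le\|\bar a_j\|^2\le2$ and $\varepsilon\le1$,

$$\tfrac12\le D\le\min\{G,2\varepsilon^{-2}\},\qquad G\ge\log(1+\varepsilon^{-2}).$$

Consider any finite initial part of the run, with $N$ cuts and $J$ halvings.

Suppose that $J\ge1$, and let $\omega=B\varepsilon/\tau$ just before the last halving. There $\Delta>\omega^2$. Part 2 of Lemma 3 with $r=\varepsilon$ gives $\omega^2\le4D+4\eta\le5D$. Since $\omega=2^{J-1}\varepsilon$, we get $4^{J-1}\le10\varepsilon^{-4}$, and hence $J\le6G$.

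At the halving $l$ places before the last, $\tau$ is larger by a factor $2^l$. Applying the same bound there with $r=2^{l/2}\varepsilon$ gives

$$\Delta\le2^{-l-1}\omega^2+2\bar d(2^{l/2}\varepsilon)+2\eta.$$

By part 3 of Lemma 1, the gaps at all halvings sum to at most $5D+24G+2\eta J\le30G$.

At the end of the part considered, $B\varepsilon/\tau\le\sqrt{20D}$. This is also true when $J=0$. Part 1 of Lemma 3 bounds the final potential by $G/2+\sqrt{20}\,D\le5G$, while the initial potential is at least $-1/2$. Summing Lemma 2 over the cuts and part 3 of Lemma 3 over the halvings gives

$$\eta N\le5G+\tfrac12+\eta J+90G\le96G.$$

The algorithm therefore stops, after $N+J+2\le10^4G$ searches. The remaining claims follow from (9), the stopping certificate and Proposition 2. ∎

## Appendix G: Proofs of Theorems 2 and 3

We use the following case of [20, Theorem 2]. A nonzero matrix $Z$ with $N$ columns has at least $\lfloor\|Z\|_F^2/(4\|Z\|_2^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|Z\|_F^2/(4N)$.

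*Lemma 4:* If $s$ is an integer with $1\le s<d(r)/4$, then some set $S$ of $s$ atoms satisfies $\|A_Sz\|\ge r\sqrt s\,\|z\|$ for all $z\in\mathbb R^s$.

*Proof:* Choose a rational $\mu$ with $\operatorname{tr}h(M_\mu/r^2)>4s$. Write it as the uniform distribution on a list $a_{j_1},\dots,a_{j_N}$, with repetitions allowed. Let $W=(M_\mu+r^2I)^{-1/2}$ and $Z=N^{-1/2}W[a_{j_1},\dots,a_{j_N}]$. Then $ZZ^\top=h(M_\mu/r^2)$, so $\|Z\|_2\le1$ and $\|Z\|_F^2>4s$. The cited result gives $s$ atoms with $\|WA_Sz\|^2\ge s\|z\|^2$. Finally, $\|W\|_2\le1/r$. ∎

*Proof of Theorem 2:* Let $r=5\varepsilon$ and $s=\lceil d(r)/4\rceil-1\ge d(\varepsilon)/100-1$. The claim is trivial if $s<1$. Otherwise take the dictionary $A_S$ of Lemma 4, with $b=A_S\mathbf 1/s$ and $\lambda=r^2/8$. The optimal value is at most $\lambda$. If $\|x\|_0\le s/2$, then $\frac12\|b-A_Sx\|^2\ge r^2/4$. The error of such an $x$ is at least $r^2/8>2\varepsilon^2$. ∎

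*Proof of Theorem 3:* Let $r=16^{L+1}\varepsilon$. We may assume that $d(r)>12$. Take $s=\lceil d(r)/4\rceil-1$ and $A_S$ from Lemma 4, and put $q=s-2$. Name the standard basis of $\mathbb R^s$ as $\mathbf e_*,\mathbf e_0,\mathbf e_1,\dots,\mathbf e_q$.

*The random dictionary.* Take $q$ complete binary trees of depth $L$. Each node $v$ has a center $t_v$. Roots have center 0, and the children of a node at depth $\ell$ have centers $t_v\pm4^{-\ell}/2$. Every descendant of that node has its center within $\frac23 4^{-\ell}$ of $t_v$.

A node $v$ at depth $\ell\ge1$ in tree $i$ carries the two vectors

$$w_v^\pm=4^{-\ell}\big(\pm(\mathbf e_i-t_v\mathbf e_0)-4^{-\ell}\mathbf e_0\big),\qquad\|w_v^\pm\|_1\le\tfrac12.$$

The *candidate atoms* are the vectors $A_S(\mathbf e_*+w_v^\pm)/2$, together with $b=A_S\mathbf e_*/2$, which corresponds to $w=0$. All of them lie in $K$. Fix an order on the candidates by increasing depth, with $b$ last.

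Use $qL$ independent fair bits to choose a root-to-leaf path in each tree. The dictionary consists of $b$ and the candidates on these paths, in the fixed order. The signal is $b$. Set $\delta=16^{-L}/3$ and $\lambda=(1-\delta)\delta r^2/4$. Since $b$ is an atom, the optimal value is at most $\lambda$.

*An accurate output must use the atom $b$.* Define $u\in\mathbb R^s$ by $u_*=u_0=1$, with $u_i$ equal to the center of the chosen leaf of tree $i$. Every node on a chosen path satisfies $-\frac12\le u^\top w_v^\pm\le-\delta$.

Since $\|u\|\le\sqrt s$, Lemma 4 provides $\xi$ with $A_S^\top\xi=u$ and $\|\xi\|\le1/r$. Let $\alpha=\delta r^2\xi/2$. Every dictionary atom $a\ne b$ satisfies $|a^\top\alpha|\le\lambda$. By weak duality, every combination of these atoms has objective at least

$$b^\top\alpha-\tfrac12\|\alpha\|^2\ge\frac{\delta r^2}4-\frac{\delta^2r^2}8=\lambda+\frac{\delta^2r^2}8>\lambda+2\varepsilon^2.$$

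*Children hide their descendants.* Let $v$ have depth $\ell<L$ in tree $i$. The four vectors carried by its children are the corners of the rectangle

$$\big\{4^{-\ell-1}\big(\beta(\mathbf e_i-t_v\mathbf e_0)+\beta'4^{-\ell}\mathbf e_0\big):\ |\beta|\le1,\ -\tfrac34\le\beta'\le\tfrac14\big\}.$$

The zero vector and the vectors of all deeper descendants have this form with $|\beta|,|\beta'|\le\frac14$, so they lie in the rectangle. Absolute correlation with a query is a convex function of $w$. Hence neither $b$ nor a deeper candidate has larger absolute correlation than the best of the four children's candidates.

*A search exposes at most two bits in expectation.* We expose the bits of each path from the root downward, only when needed. To answer a search, scan all candidates by decreasing absolute correlation, breaking ties by the fixed order. Return the first one that belongs to the dictionary.

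Suppose that the scan meets a candidate whose membership is not determined by the exposed bits. It lies strictly below the last known node of its path. By the preceding paragraph, it belongs to a child of that node, since otherwise an undetermined candidate would have come earlier. Expose the next bit of that path. With conditional probability $1/2$, the candidate is present and the scan stops. This proves the bound of two bits per search.

For the same reason, the scan reaches $b$ only after all $qL$ bits have been exposed. By Markov's inequality, a method with $N$ searches receives $b$ with probability at most $2N/(qL)$. Success with probability $1/2$ thus requires $N\ge qL/4$. Since $q\ge d(r)/4-3$, this proves (10).

*Proof of (11).* By (10), $d(16^{L+1}\varepsilon)\le16Q(\varepsilon)/L+12$ for all $L\ge1$. Insert this into $\Gamma(\varepsilon)\le6\sum_{l\ge0}d(16^l\varepsilon)$. By part 1 of Lemma 1, the terms with $l=0,1$ are $O(d(16^2\varepsilon))$, and the terms with $16^l\varepsilon\ge1$ sum to $O(1)$. Summing the harmonic series over the remaining terms gives

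$$\Gamma(\varepsilon)=O\big(Q(\varepsilon)\log\log(16/\varepsilon)+\log(2/\varepsilon)\big).$$

This is the lower bound in (11). The upper bound follows from Theorem 1 and part 2 of Lemma 1. ∎
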